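# Limit sets of the EM algorithm for learning stochastic differential equations from sparse and noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganguly, Mitra and Zhou learn the drift of a discretized stochastic differential equation (SDE) by an Expectation-Maximization (EM) algorithm in a reproducing kernel Hilbert space (RKHS). They show that the limit points of the iterates form a compact connected set of stationary points. This paper determines how much more can be said. Under their hypotheses, the limit sets of exact EM sequences are, up to bi-Lipschitz equivalence, precisely the nonempty compact connected subsets of Euclidean spaces. Each such set occurs for almost every initial guess in a planar model with constant diffusion coefficient, Gaussian initial state and Gaussian observation noise. The kernel can be chosen to be $O(|x|^\kappa)$ on the diagonal for any $\kappa>2$, and the exponent $2$ is sharp. For $\kappa>4$, one model works for a whole range of data and regularization parameters, and the probability of non-convergence can be arbitrarily close to one. The same limit sets occur for linear drifts after an arbitrarily small perturbation of a Gaussian initial density.

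## 1. Introduction.

The drift $b$ of a stochastic differential equation
$$X(t)=X(0)+\int_0^t b(X(s))\,ds+\int_0^t\sigma(X(s))\,dW(s),\qquad X(t)\in\mathbb R^d, \tag{1.1}$$
often has to be learned from a few noisy measurements. The likelihood is then an integral over the unobserved trajectory, which makes the EM algorithm [4] a natural tool. Ganguly, Mitra and Zhou [7] develop this approach for the Euler discretization of (1.1), with $b$ in an RKHS and a quadratic penalty. Their theory allows every continuous kernel of polynomial growth. They prove that the limit set of an EM sequence is compact, connected and contained in the stationary set. They obtain convergence of the whole sequence under further conditions, such as discreteness of the limit set.

One might expect those conditions to be unnecessary. The parameter space is linear, and the M-step minimizes a strongly convex quadratic function. The likelihood is an average of functions that are entire in $b$.

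Earlier work does not decide the question. Wu [20] proved that limit points of EM are stationary, and Boyles [2] gave a non-convergent *generalized* EM sequence, in which the M-step is not solved exactly. Vaida [19] treats isolated stationary points. Noll [12] proves convergence under definability hypotheses and discusses how it can fail without them.

For gradient flows, smooth functions with a circle as a limit set are classical [13, 1]. Haraux and Jendoubi [8] give such functions in every Gevrey class of order greater than one. Siefring [16] gives one for which every nontrivial trajectory, in any metric, accumulates on a circle. In these examples the objective is chosen freely. Here it must be the likelihood of an SDE model, which also dictates the metric and the step length.

Our main result, Theorem 3.10, realizes a prescribed continuum as the limit set of exact EM, for almost every initial guess. All the limit points are penalized maximum likelihood estimates. Conversely, Theorem 3.3 shows that bounded parts of the stationary set embed almost isometrically in a Euclidean space. Together these results classify the possible limit sets (Corollary 3.11). For example, the Menger sponge and the pseudo-arc occur, while the Hilbert cube does not. We know of no earlier classification of this kind for an EM algorithm.

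The examples also locate the boundary of the convergent regime. Suppose $\sigma$ is constant and invertible, the initial state is Gaussian, and $\|K(x,x)\|_{\rm op}\le C(1+|x|^\kappa)$.

- For $\kappa\le2$, every exact EM sequence converges, by the standard Łojasiewicz method (Proposition 3.4).
- For $\kappa>2$, every finite-dimensional continuum occurs, up to homeomorphism. The distance to the set of minimizers can decay more slowly than any prescribed power of $1/\log k$, where $k$ is the iteration number.
- For $\kappa>4$, non-convergence can have probability arbitrarily close to one when the data are drawn from the model (Corollary 3.12).

The construction has three parts. We first design a function on a sphere whose barriers steer descent sequences toward a given continuum. We then show that EM follows such a descent sequence whenever this function governs the loss of a nearly Gaussian model. Finally we solve an inverse problem for the initial density that produces this loss. The exponents $2$ and $4$ come from the last step.

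*Layout:* Section 2 describes the model. Section 3.1 gives the restrictions on limit sets. Sections 3.2–3.4 carry out the construction, and Section 3.5 contains the main theorem. The Appendix proves a transport lemma.

*Notations:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the RKHS norm. The $N(0,vI)$ density, in the dimension of its argument, is $g_v$. We write $g=g_1$ and let $g_0$ be the point mass at $0$. The Hermite polynomials are defined by $g^{(\ell)}=(-1)^\ell\mathrm{He}_\ell\,g$. The coordinate vectors are $e_i$. A *continuum* is a nonempty compact connected metric space. Positive constants $c,C$ may change from line to line.

## 2. Mathematical Framework

As in [7], the latent process is
$$X_{j+1}=X_j+b(X_j)\Delta+\sigma(X_j)\xi_{j+1}\sqrt\Delta,\qquad 0\le j<N. \tag{2.1}$$
The $\xi_j$ are independent standard Gaussian vectors, independent of $X_0$, and $X_0$ has density $f_0$. Put $a=\sigma\sigma^\top$. The drift belongs to the RKHS $\mathcal H$ of a matrix-valued kernel $K$. The path $\mathbf X=(X_0,\dots,X_N)$ has law $\mathbb P_b$ and density $f(\cdot|b)$.

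*Observation Model:* Given the path, the observations $y_i$ are independent with densities $\rho(\cdot|X_{n_i})$. The likelihood and the filtering distribution are
$$Z(b)=\mathbb E_b\prod_i\rho(y_i|X_{n_i}),\qquad \pi_b(d\mathbf x)=Z(b)^{-1}\prod_i\rho(y_i|x_{n_i})\,\mathbb P_b(d\mathbf x).$$

## 3. Limit sets of the estimation procedure

For $\lambda>0$, the loss and the EM map are
$$L(b)=-\log Z(b)+\lambda\|b\|^2,\qquad M(b)=\operatorname*{argmin}_{b'\in\mathcal H}\Big\{-\int\log f(\mathbf x|b')\,\pi_b(d\mathbf x)+\lambda\|b'\|^2\Big\}.$$
The term $\log f_0$, which does not depend on $b'$, is omitted in the minimization. The exact EM sequence is $b_{k+1}=M(b_k)$, and its set of limit points is $\operatorname{Lim}(b_0)$. The stationary set is $\mathcal S=\{b:M(b)=b\}$.

### 3.1 Theoretical analysis of EM on RKHS

**Assumption 3.1.**

(a) The map $b\mapsto f(\cdot|b)$ is injective.

(b) $K$ is continuous in each argument and on the diagonal, and $\|K(x,x)\|_{\rm op}\le C(1+|x|^\kappa)$ for some $\kappa\ge0$.

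(c) $\|\sigma\|_{\rm op}$ and $\|a^{-1}\|_{\rm op}$ are bounded by polynomials.

(d) $\rho$ is bounded.

(e) $X_0$ has moments of all orders, and $Z(0)>0$.

These are the hypotheses of [7], where (e) is used without being listed. By [7, Section 3.1], they imply that
$$\{b_k\}\text{ is precompact, }\operatorname{Lim}(b_0)\text{ is a continuum in }\mathcal S,\text{ and }L\text{ is constant on }\operatorname{Lim}(b_0). \tag{3.1}$$

For $h\in\mathcal H$, put
$$S_{b,h}=\sum_{j<N}h(X_j)^\top a^{-1}(X_j)\big(X_{j+1}-X_j-b(X_j)\Delta\big),\qquad Q_h=\Delta\sum_{j<N}(h^\top a^{-1}h)(X_j).$$
Then
$$f(\cdot|b+h)=f(\cdot|b)\,e^{S_{b,h}-Q_h/2},\qquad \mathbb E_bS_{b,h}^2=\mathbb E_bQ_h. \tag{3.2}$$
Define self-adjoint operators $A(b)$ and $V(b)$ by
$$\langle h,A(b)h\rangle=2\lambda\|h\|^2+\pi_b(Q_h),\qquad \langle h,V(b)h\rangle=\operatorname{Var}_{\pi_b}(S_{b,h}).$$
The first lemma records the identities of Fisher and Louis [10] in this setting.

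**Lemma 3.2.** *Suppose Assumption 3.1 holds. Uniformly for $b$ in any ball, each moment of $\mathbf X$ is bounded, $\pi_b\le C\mathbb P_b$, and $A(b)$ is bounded. The loss is $C^2$, with $\nabla^2L=A-V$, and*
$$M(b)=b-A(b)^{-1}\nabla L(b),\qquad L(M(b))\le L(b)-\lambda\|M(b)-b\|^2. \tag{3.3}$$
*In particular, $\mathcal S=\{\nabla L=0\}$.*

*Proof.* The moment bounds follow by induction from (2.1) and $|b(x)|\le\|b\|\,\|K(x,x)\|_{\rm op}^{1/2}$. Choose a compact set of paths on which $f_0\prod_i\rho$ has positive integral. On this set the transition densities are bounded below, uniformly on the ball. Hence $Z$ is bounded below and $\pi_b\le C\mathbb P_b$.

For each finite $q$, the $L^q(\mathbb P_b)$ norms of $S_{b,h}$ and $Q_h$ are $O(\|h\|)$ and $O(\|h\|^2)$ on balls. This bounds $A$ and $V$. By (3.2), it also gives $\int|\partial_t^3f(\mathbf x|b+th)|\,d\mathbf x\le C\|h\|^3$ for $0\le t\le1$ and $\|h\|\le1$. Taylor's formula and Fubini's theorem yield, uniformly on balls,
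$$Z(b+h)=Z(b)\big(1+\pi_b(S_{b,h})+\tfrac12\pi_b(S_{b,h}^2-Q_h)\big)+O(\|h\|^3).$$
Thus $L$ is $C^2$ with the stated Hessian.

By (3.2), the M-step objective at $b+h$, minus its value at $b$, equals $\langle\nabla L(b),h\rangle+\frac12\langle h,A(b)h\rangle$. By Jensen's inequality this is at least $L(b+h)-L(b)$. Minimizing over $h$ and using $A\ge2\lambda I$ gives (3.3). ∎

In [7], $\mathcal S$ is shown to be nowhere dense in an infinite-dimensional $\mathcal H$. It is in fact much smaller. The argument is of the kind used for stationary Navier–Stokes flows in [6].

**Theorem 3.3.** *Suppose Assumption 3.1 holds. For every ball $\mathbb B\subset\mathcal H$ and $\varepsilon>0$, there is an orthogonal projection $P$ of finite rank such that*
$$(1-\varepsilon)\|b-b'\|\le\|Pb-Pb'\|\le\|b-b'\|,\qquad b,b'\in\mathcal S\cap\mathbb B.$$

*Proof.* By Assumption 3.1(b), $\mathcal H$ is separable and its elements are continuous. Let $P_J$ project onto the first $J$ vectors of an orthonormal basis $(h_i)$. The continuous functions
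$$t_J(x)=\operatorname{tr}K(x,x)-\sum_{i\le J}|h_i(x)|^2=\sum_{i>J}|h_i(x)|^2$$
decrease to zero, locally uniformly by Dini's theorem. They are all bounded by one polynomial. If $P_Jh=0$, then $|h(x)|^2\le\|h\|^2t_J(x)$. The uniform moment bounds therefore give $\mathbb E_bQ_h\le\varepsilon_J\|h\|^2$ for such $h$ and all $b\in\mathbb B$, with $\varepsilon_J\to0$.

Lemma 3.2, (3.2) and the Cauchy–Schwarz inequality give
$$|\langle h,\nabla^2\log Z(b)\,h'\rangle|\le C(\mathbb E_bQ_h)^{1/2}(\mathbb E_bQ_{h'})^{1/2}.$$
Consequently
$$\sup_{b\in\mathbb B}\|(I-P_J)\nabla^2\log Z(b)\|_{\rm op}\to0. \tag{3.4}$$
Stationary points satisfy $2\lambda(b-b')=\nabla\log Z(b)-\nabla\log Z(b')$. Integrating along the segment from $b'$ to $b$ shows that $\|(I-P_J)(b-b')\|\le\varepsilon\|b-b'\|$ for large $J$. ∎

The next result applies the known Łojasiewicz method [1, 8]. It will show that our examples are sharp. We call $X_0$ *sub-Gaussian* if $\mathbb Ee^{c|X_0|^2}<\infty$ for some $c>0$.

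**Proposition 3.4.** *Suppose Assumption 3.1 holds with $\kappa\le2$, that $\sigma$ and $a^{-1}$ are bounded, and that $X_0$ is sub-Gaussian. Then every exact EM sequence converges in norm.*

*Proof.* For $b$ in a ball, (2.1) gives $|X_j|\le C(1+|X_0|+\sum_i|\xi_i|)$. Also $Q_h\le C\|h\|^2\sum_j(1+|X_j|^2)$. Extend $f(\mathbf x|\cdot)$ to the complexification of $\mathcal H$ by (3.2). Then $|f(\cdot|b+ih)|=f(\cdot|b)e^{Q_h/2}$, whose integral is uniformly bounded when $\|h\|$ is small. On complex lines, the mean value inequality provides local integrable majorants. So $Z$ has a locally bounded extension that is holomorphic on lines, and $L$ is real analytic.

Let $b_*\in\operatorname{Lim}(b_0)$. By (3.4), $\nabla^2L(b_*)$ is a compact perturbation of $2\lambda I$. The Łojasiewicz–Simon inequality [5] applies to any analytic function on a Hilbert space whose Hessian at a critical point is Fredholm. It gives $\vartheta\in[\frac12,1)$ such that $\|\nabla L(b)\|\ge c|L(b)-L(b_*)|^\vartheta$ near $b_*$.

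Put $l_k=L(b_k)-L(b_*)$, which decreases to $0$. If some $l_k$ vanishes, the sequence is eventually constant. Otherwise, for $b_k$ near $b_*$, concavity and (3.3) give
$$l_k^{1-\vartheta}-l_{k+1}^{1-\vartheta}\ge c\,\frac{\|b_{k+1}-b_k\|^2}{\|\nabla L(b_k)\|}\ge c\,\|b_{k+1}-b_k\|.$$
Start from an index at which $\|b_k-b_*\|$ and $l_k$ are small. Summation and induction show that the sequence stays near $b_*$ and has finite length. ∎

### 3.2 A loss function on the sphere

Fix $n\ge3$. Write the points of the unit sphere $\mathbb S\subset\mathbb R^n$ as $\omega=(\bar\omega,\tau)$, with $\tau\in[-1,1]$. Identify the equator $\mathcal E=\{\tau=0\}$ with the unit sphere of $\mathbb R^{n-1}$, and fix a continuum $\mathcal C\subset\mathcal E$.

We first need a slowly moving analytic curve that accumulates on $\mathcal C$. Since $\mathcal C$ is connected, any two of its points are joined by chains in $\mathcal C$ with arbitrarily short links. Concatenate such chains through finer and finer finite nets. This gives a sequence $(c_j)$ with limit set $\mathcal C$, whose steps are at most $1/100$ and tend to zero.

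Let $\Gamma_0$ be its piecewise linear interpolation, constant on $(-\infty,0]$, and let $\Gamma_1=\Gamma_0*g$. This function is entire, and for $|u|<1$,
$$|\Gamma_1(t+iu)-\Gamma_0(t)|\le e^{1/2}\int|\Gamma_0(t-r)-\Gamma_0(t)|\,g(r)\,dr.$$
The right side is at most $1/50$ and tends to zero as $t\to\infty$. Hence $\Gamma=\Gamma_1/(\Gamma_1\cdot\Gamma_1)^{1/2}$, with the bilinear product, is bounded and holomorphic in the strip $|u|<1$.

Set $\gamma(s)=\Gamma(\log s)$. Then $\gamma$ is bounded and holomorphic for $|\arg s|<1$. For real $s>0$ we have $|\gamma(s)|=1$ and $|\gamma'(s)|\le C/s$. The limit set of $\gamma(s)$ as $s\to\infty$ is $\mathcal C$.

Fix an integer $m\ge1$, and put
$$\nu=\frac{2m}{2m+1},\qquad s=\tau^{-2m},\qquad B(s)=\frac1{20}s^{1/m}e^{-s}(2+\sin4s).$$
Define $F=0$ on $\mathcal E$, and elsewhere
$$F(\omega)=e^{-s}+B(s)\big(1-\operatorname{sgn}(\tau)\,\bar\omega\cdot\gamma(s)\big). \tag{3.5}$$
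This function is even, and $F\ge e^{-s}$. In the upper hemisphere, the oscillation of $B$ creates barriers that a descent sequence can cross only near $\gamma(s)$.

**Lemma 3.5.**

*(i) $F$ is smooth and vanishes to infinite order on $\mathcal E$. It has the form $P_0(\tau)+\sum_i\bar\omega_iP_i(\tau)$, where $\sup_{[-1,1]}|P_i^{(j)}|\le C^{j+1}(j!)^{1/\nu}$ for all $i,j$.*

*(ii) Outside $\mathcal E$, $F$ has countably many critical points, and its Hessian has a negative eigenvalue at each of them.*

*(iii) Let $\omega_k\in\mathbb S\setminus\mathcal E$ satisfy $\tau_k\to0$ and*
$$\omega_{k+1}-\omega_k=-t_k\big(\nabla F(\omega_k)+\epsilon_k\big),\qquad 0<t_k\le C,\qquad|\epsilon_k|\le\tfrac12|\nabla F(\omega_k)|. \tag{3.6}$$
*Then the limit set of $(\omega_k)$ is $\mathcal C$ or $-\mathcal C$, and $|\tau_k|\ge c(\log k)^{-1/(2m)}$ for large $k$.*

*Proof.* (i) The form of $F$ is visible in (3.5). For $|\arg s|\le1/10$ we have $|e^{-s}(2+\sin4s)|\le3e^{-|s|/2}$. So for $0<\tau\le1$, each $P_i$ is holomorphic and bounded by $C\exp(-c\tau^{-2m})$ on the disc of radius $c\tau$ about $\tau$. Cauchy's estimate gives
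$$|P_i^{(j)}(\tau)|\le C^{j+1}j!\,s^{j/(2m)}e^{-cs}\le C^{j+1}(j!)^{1+1/(2m)}.$$
The middle expression tends to zero with $\tau$. Negative $\tau$ is handled by symmetry.

(ii) It suffices to consider $\tau>0$. At the pole the gradient is $-B(1)\gamma(1)\ne0$. For $0<\tau<1$, a critical point is also critical on its parallel, so $\bar\omega=\pm\sqrt{1-\tau^2}\,\gamma(s)$. Note that
$$\frac{B'(s)}{B(s)}=\frac1{ms}-1+\frac{4\cos4s}{2+\sin4s},\qquad |B'|\le5B\le\tfrac34\tau^{-2}e^{-s}. \tag{3.7}$$

On the curve with the plus sign, $F=e^{-s}+B(s)(1-\sqrt{1-\tau^2})$. The last factor decreases in $s$ and is at most $\tau^2$. So the $s$-derivative along this curve is at most $-e^{-s}/4$, and the curve contains no critical point.

On the curve with the minus sign, $F$ is a nonconstant analytic function of $s\in(1,\infty)$. This curve therefore contains countably many critical points. Each is a nondegenerate maximum on its parallel, which has dimension $n-2\ge1$.

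(iii) Since $|\nabla F|\le Ce^{-3s/4}$, we have $\tau_{k+1}/\tau_k\to1$. By evenness, and after dropping initial terms, we may assume that all $\tau_k>0$ and that $|s_{k+1}-s_k|\le Ce^{-s_k/2}$. It follows that $e^{s_k/2}=O(k)$, which is the bound on $\tau_k$. The Hessian of $F$ vanishes on $\mathcal E$, so (3.6) and Taylor's formula show that $F(\omega_k)$ is eventually nonincreasing.

Put
$$D=1-\bar\omega\cdot\gamma(s)=\tfrac12|\omega-(\gamma(s),0)|^2.$$
For large $j$, let $k_j$ be the first $k$ with $s_{k+1}\ge j\pi/2$. Then $\tau$ decreases at step $k_j$, and $s_{k_j}-j\pi/2\to0$. By (3.7), $B'/B\to1$ along these indices.

We claim that $D/\tau^2$ is bounded along $(k_j)$. Suppose it tends to infinity along a subsequence. Regard (3.5) as a function of independent variables $\bar\omega$ and $\tau$. Since $e^{-s}\le20\tau^2B$ and $|\gamma'|\le C\tau^2$,
$$\partial_sF=-e^{-s}+B'D-B\,\bar\omega\cdot\gamma'=(1+o(1))BD.$$
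Thus $\partial_\tau F=-2m\tau^{-2m-1}\partial_sF\le-B/\tau$, whereas $|\partial_{\bar\omega}F|=B$. The direction of the ambient gradient therefore tends to $-e_n$. Because $\omega\cdot e_n\to0$, so does the direction of its tangential part $\nabla F$. By (3.6), $\tau$ increases at these steps, a contradiction.

The claim gives $F(\omega_{k_j})\le Ce^{-j\pi/2}$. For $k_j<k\le k_{j+1}$ we have $s_k<(j+1)\pi/2$. By monotonicity,
$$D_k/(20\tau_k^2)\le e^{s_k}F(\omega_k)\le C.$$
So $\omega_k-(\gamma(s_k),0)\to0$. Finally, $s_k\to\infty$ with steps tending to zero, and $\gamma$ is Lipschitz on $[1,\infty)$. Hence $\gamma(s_k)$ has limit set $\mathcal C$. ∎

### 3.3 EM algorithm in a nearly Gaussian model

*Linear model:* Let $x=(u,w)\in\mathbb R\times\mathbb R^n$. For any $N\ge1$, take
$$\Delta=1/N,\qquad\sigma=\tfrac12I,\qquad K(x,x')=(w\cdot w')\,e_1e_1^\top,\qquad f_0(u,w)\propto g_{1/2}(u)\,p(w). \tag{3.8}$$
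There is one observation, $Y=u_N+\varepsilon$ with $\varepsilon\sim N(0,1/4)$, and its value is $y$. The drifts are $b(x)=(\theta\cdot w)e_1$, with $\|b\|=|\theta|$. We identify $b$ with $\theta\in\mathbb R^n$.

The average $\bar w=\Delta\sum_{j<N}w_j$ equals $w_0$ plus an independent $N(0,v_*I)$ vector, where
$$v_*=\tfrac14\Delta^3\sum_{j<N}j^2\le\tfrac1{12}.$$
Moreover, $Y-\theta\cdot\bar w$ is standard Gaussian and independent of the $w_j$. Up to the normalization of $p$, which does not affect $M$, the likelihood is therefore
$$Z_p(\theta)=\int g(y-\theta\cdot z)\,(p*g_{v_*})(z)\,dz, \tag{3.9}$$
and
$$A(\theta)=2\lambda I+\frac{4\Delta}{Z_p(\theta)}\sum_{j<N}\int\mathbb E\big[w_jw_j^\top g(y-\theta\cdot\bar w)\,\big|\,w_0=w\big]\,p(w)\,dw. \tag{3.10}$$
We take $L=-\log Z_p+\lambda|\theta|^2$, and also use (3.9) for signed functions $p$. For $0<\beta<2$, put
$$p_0=g_{1-v_*},\qquad p_1(w)=e^{-|w|^\beta},\qquad\Omega=\{(y,\lambda):\lambda>0,\ y^2>1+2\lambda\}.$$

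*Gaussian reference model:* Quantities for $p=p_0$ carry the subscript $0$. The likelihood is $g_{1+t}(y)$, where $t=|\theta|^2$, and
$$\frac{dL_0}{dt}=\frac{2\lambda(1+t)^2+(1+t)-y^2}{2(1+t)^2}.$$
For $(y,\lambda)\in\Omega$, this is negative at $0$ and has exactly one positive zero $R_0^2$. The zero is simple, and $R_0^2<y^2-1$. So $L_0$ has a nondegenerate local maximum at $0$, and its other critical points form the sphere $R_0\mathbb S$. On that sphere, $\nabla^2L_0(R_0\omega)=\mu\,\omega\omega^\top$ with $\mu>0$.

**Proposition 3.6.** *Let $\mathcal D\subset\Omega$ be compact. There are $\eta_0,r_0>0$ such that the following hold whenever $(y,\lambda)\in\mathcal D$ and $p$ is positive, continuous and even, with $|p-p_0|\le\eta_0p_1$.*

*(i) For each $\omega\in\mathbb S$, the function $r\mapsto L(r\omega)$ has exactly one critical point $R(\omega)$ in $(0,\infty)$. The function $R$ is smooth, satisfies $R\ge r_0$, and tends to $R_0$ in $C^1$ as $\sup|p-p_0|/p_1\to0$.*

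*(ii) Put $\Lambda(\omega)=L(R(\omega)\omega)$. Suppose that*
$$R\text{ has a constant value }R_*\text{ on }\mathcal E,\qquad\nabla\Lambda=\psi\,\nabla F\ \text{ with }\psi\text{ smooth and positive}. \tag{3.11}$$
*Then the set of global minimizers of $L$ is $R_*\mathcal E$. For almost every $\theta_0$, the set $\operatorname{Lim}(\theta_0)$ is $R_*\mathcal C$ or $-R_*\mathcal C$, and $\operatorname{dist}(\theta_k,R_*\mathcal E)\ge c(\log k)^{-1/(2m)}$ for large $k$.*

*Proof.* (i) The function $p_1$ has moments of all orders. So as $\eta_0\to0$, we have $L\to L_0$ in $C^3$ and $A\to A_0$ on bounded sets, uniformly over $\mathcal D$. Since $z(y-z)\le y^2/4$, formula (3.9) gives
$$\theta\cdot\nabla L(\theta)\ge2\lambda|\theta|^2-y^2/4.$$
Radial critical points therefore lie in a fixed ball. As $L$ is even, $\nabla L(0)=0$. The assertions now follow from the description of $L_0$ and the implicit function theorem. Also, $\nabla^2L(0)$ is negative definite.

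(ii) *Step 1: critical points.* The nonzero critical points of $L$ are the points $R(\omega)\omega$ with $\nabla F(\omega)=0$. At such $\omega$, the Hessian of $\Lambda$ is $\psi$ times that of $F$. By Lemma 3.5(ii), $L$ has countably many critical points outside $R_*\mathcal E$, and its Hessian has a negative eigenvalue at each. Call these points, including $0$, *saddles*.

The loss is coercive, and it is constant on $R_*\mathcal E$. So $R_*\mathcal E$ is its set of global minimizers. By (3.1), every EM sequence either converges to a saddle or approaches $R_*\mathcal E$.

*Step 2: preimages of null sets under $M$ are null.* At a critical point, Lemma 3.2 shows that the Jacobian of $M$ is
$$M'=I-A^{-1}\nabla^2L=A^{-1}V. \tag{3.12}$$
The matrix $V$ is positive definite, because $S_{b,h}$ is a nonconstant polynomial in the path for $h\ne0$, and $\pi_b$ has a positive density. Hence all eigenvalues in (3.12) are positive. In particular, $\det M'(0)>0$.

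For $r$ in a compact subset of the sector $|\arg r|<\pi/4$, each function $g^{(i)}(y-rz)$ is bounded uniformly in $z\in\mathbb R$. By (3.3), (3.9) and (3.10), $r\mapsto\det M'(r\omega)$ is therefore real analytic on $(0,\infty)$. It is nonzero near $0$, so it has countably many zeros. Thus $\det M'\ne0$ almost everywhere, and the assertion follows from the inverse function theorem.

*Step 3: almost no sequence converges to a saddle.* This is the argument of [9]. By (3.12), at a saddle $M'$ is invertible and has an eigenvalue greater than $1$. By the center-stable manifold theorem [15, Theorem III.7], the points whose forward orbits stay in a small neighborhood of the saddle lie in a Lipschitz graph of positive codimension. There are countably many saddles, so Step 2 finishes the argument.

*Step 4: the EM map near $R_*\mathcal E$.* Rotation invariance of the reference model gives
$$A_0(R_0\omega)^{-1}=\alpha_1\omega\omega^\top+\alpha_2(I-\omega\omega^\top),\qquad\alpha_1,\alpha_2>0.$$
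Put $q=1-\alpha_1\mu$ and $\alpha=\alpha_2/R_0^2$. By (3.12), $M_0'(R_0\omega)$ has eigenvalues $q,1,\dots,1$, and $0<q<1$. Fix $\varepsilon>0$ such that, throughout $\mathcal D$,
$$q+4\varepsilon<1,\qquad4\varepsilon\le\alpha,\qquad(q+2\varepsilon)^2<q-\varepsilon. \tag{3.13}$$

Use coordinates $\theta=(R(\omega)+\zeta)\omega$, and put $G=|\nabla\Lambda(\omega)|$. In these coordinates $\partial_\zeta L$ vanishes at $\zeta=0$. Hence
$$\partial_\zeta L=\zeta\,\partial_\zeta^2L|_{\zeta=0}+O(\zeta^2),\qquad\nabla_\omega L=\nabla\Lambda+O(\zeta^2),\qquad \nabla L=\partial_\zeta L\Big(\omega-\frac{\nabla R}{|\theta|}\Big)+\frac{\nabla_\omega L}{|\theta|}.$$
In the rest of this step, $o(1)$ denotes a quantity made small by first decreasing $\eta_0$, uniformly over $\mathcal D$, and then restricting $\theta$ to a small neighborhood of $R_*\mathcal E$. That neighborhood may depend on $p$, $y$ and $\lambda$. By part (i) and (3.3),
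$$M(\theta)-\theta=-(1-q)\zeta\,\omega-\frac{\alpha_2}{R_0}\nabla\Lambda+o(1)(|\zeta|+G).$$
The Hessian of $\Lambda$ vanishes on $\mathcal E$, so $G$ has local Lipschitz constant $o(1)$. Let a plus sign denote values at $M(\theta)$. For a suitable $\eta_0$ and neighborhood, we obtain
$$|\zeta^+-q\zeta|+|\omega^+-\omega+\alpha\nabla\Lambda|+|G^+-G|\le\varepsilon(|\zeta|+G),\qquad\det M'\ge q-\varepsilon. \tag{3.14}$$

*Step 5: two alternatives.* Consider a sequence approaching $R_*\mathcal E$. Drop initial terms so that (3.14) always applies.

Suppose first that $|\zeta_k|<G_k$ for some $k$. Then
$$|\zeta_{k+1}|\le(q+2\varepsilon)G_k<(1-2\varepsilon)G_k\le G_{k+1},$$
so the inequality persists. From then on $G_k>0$, and hence $\omega_k\notin\mathcal E$. By (3.11), (3.13) and (3.14), the sequence $(\omega_k)$ satisfies (3.6) with $t_k=\alpha\psi(\omega_k)$. Lemma 3.5(iii) gives both conclusions.

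Otherwise $G_k\le|\zeta_k|$ for all $k$. Then $|\zeta_{k+1}|\le(q+2\varepsilon)|\zeta_k|$ and $|\theta_{k+1}-\theta_k|\le C|\zeta_k|$. So $\theta_k$ converges to a point of $R_*\mathcal E$ at rate $O((q+2\varepsilon)^k)$. We show that this happens only for a null set of $\theta_0$.

Cover $R_*\mathcal E$ by finitely many open balls $U$ on which $M$ is injective and $\det M'\ge q-\varepsilon$. For $j\in\mathbb N$, let
$$W_{U,j}=\{\theta:\ M^k(\theta)\in U\text{ and }\operatorname{dist}(M^k(\theta),R_*\mathcal E)\le j(q+2\varepsilon)^k\text{ for all }k\ge0\}.$$
Each $M^k$ is injective on $W_{U,j}$, and $R_*\mathcal E$ is a compact submanifold of codimension two. Hence, for large $k$,
$$(q-\varepsilon)^k\operatorname{vol}W_{U,j}\le\operatorname{vol}M^k(W_{U,j})\le Cj^2(q+2\varepsilon)^{2k}.$$
By (3.13), $W_{U,j}$ is null. Every sequence of the second kind enters one of these sets, so Step 2 completes the proof. ∎

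### 3.4 Choice of the initial density

It remains to arrange (3.11). The first construction controls the likelihood for all data at once, but requires $\beta<1$.

**Lemma 3.7.** *Let $\beta<\nu$ and $r_0,y_0>0$. There is an even continuous $h$ with $|h|\le Cp_1$ such that*
$$Z_h(r\omega)=\Psi(r,y)F(\omega),\qquad r>0,$$
*where $\Psi$ is smooth, and $\Psi>0$ for $r\ge r_0$ and $|y|\le y_0$.*

*Proof.* The Gevrey class of order $1/\nu>1$ consists of the functions whose derivatives of order $j$ are locally bounded by $C^{j+1}(j!)^{1/\nu}$. It contains bump functions. It is closed under products and under substitution of real analytic maps. Its compactly supported members have Fourier transforms that are $O(e^{-c|w|^\nu})$. These facts are in [14, Chapter 1].

Choose a nonzero bump function $\chi\ge0$ in this class, with support in $(0,r_0/y_0)$. Define $h$ by
$$\int e^{i\xi\cdot w}h(w)\,dw=\chi(|\xi|)\,F(\xi/|\xi|).$$
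By Lemma 3.5(i), the right side belongs to the class. Thus $h$ is real, even and continuous, with $|h|\le Cp_1$. Apply Fourier inversion to $g$ in (3.9), and use the evenness of $F$. This gives
$$Z_h(r\omega)=F(\omega)\,\frac1\pi\int_0^\infty e^{-t^2(1+v_*r^2)/2}\cos(ty)\,\chi(tr)\,dt.$$
For the stated $r$ and $y$, we have $|ty|<1$ on the support of the integrand, so the integral is positive. ∎

The second construction reaches every $\beta<2$. It uses a different Gaussian scale for each spherical harmonic.

**Lemma 3.8.** *Let $0<\beta<2$ and $\nu>2\beta/(2+\beta)$. Fix $y$, $\lambda>0$ and $R>0$ with $R^2\le y^2-1$. Let $\bar F$ be the mean of $F$ on $\mathbb S$. There is an even continuous $h$ with $|h|\le Cp_1$ such that*
$$Z_h(R\omega)=F(\omega)-\bar F,\qquad\partial_rZ_h(r\omega)|_{r=R}=2\lambda R\,Z_h(R\omega). \tag{3.15}$$

*Proof.* *Step 1: harmonic expansion.* Write $F-\bar F=\sum F_\ell$, where $\ell\ge2$ is even and $F_\ell$ is a homogeneous harmonic polynomial of degree $\ell$. We use Jackson's theorem [3, Chapter 4]: if $\ell\ge2j$, any $P\in C^j[-1,1]$ is uniformly within $(\pi/\ell)^j\sup|P^{(j)}|$ of a polynomial of degree at most $\ell$.

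Apply it to the $P_i$ of Lemma 3.5(i), with $j=\lfloor c\ell^\nu\rfloor$ and $c$ small. It shows that $F$ is uniformly within $Ce^{-c\ell^\nu}$ of a polynomial of degree less than $\ell$. Such polynomials are orthogonal to $F_\ell$ on $\mathbb S$. On harmonics of degree $\ell$, the supremum norm is at most a polynomial in $\ell$ times the $L^2$ norm. Therefore
$$\sup_{\mathbb S}|F_\ell|\le Ce^{-c\ell^\nu}. \tag{3.16}$$

*Step 2: one harmonic.* Let $v>v_*$ and $v'=v-v_*$. Hecke's identity [17, Chapter IV] says that $F_\ell(-\partial)g_{v'}=(v')^{-\ell}F_\ell\,g_{v'}$. The convolution of this function with $g_{v_*}$ is $F_\ell(-\partial)g_v$. Integration by parts in (3.9) gives
$$Z_{F_\ell(-\partial)g_{v'}}(r\omega)=F_\ell(r\omega)\,g^{(\ell)}_{1+vr^2}(y)=F_\ell(\omega)\,v^{-\ell/2}\,\Psi_\ell(vr^2),$$
where
$$\Psi_\ell(t)=t^{\ell/2}(1+t)^{-(\ell+1)/2}\,(\mathrm{He}_\ell\,g)\big(y/\sqrt{1+t}\big).$$

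Suppose $t_\ell\ge y^2-1$ is a critical point of $t^{-\lambda R^2}\Psi_\ell(t)$ with $\Psi_\ell(t_\ell)\ne0$. Take $v=t_\ell/R^2\ge1$, and set
$$h_\ell=\frac{v^{\ell/2}}{\Psi_\ell(t_\ell)}\,(v')^{-\ell}F_\ell\,g_{v'}.$$
Since $t_\ell\Psi_\ell'(t_\ell)=\lambda R^2\Psi_\ell(t_\ell)$, the function $h_\ell$ satisfies (3.15) with $F_\ell$ in place of $F-\bar F$.

Such a $t_\ell$ always exists. Indeed, $\mathrm{He}_\ell$ has a zero in $(0,1]$. For $\ell=2$ this is explicit. For even $\ell\ge4$ it follows from $\mathrm{He}_\ell(0)\ne0$ and Sturm comparison on $[-1,1]$, applied to the equation $u''+(\ell+\frac12-\frac{z^2}4)u=0$ for $u=e^{-z^2/4}\mathrm{He}_\ell$. Thus $t^{-\lambda R^2}|\Psi_\ell(t)|$ vanishes at some $t\ge y^2-1$ and at infinity. It has a positive maximum in between.

*Step 3: the scale for large $\ell$.* Put $\alpha=(2-\beta)/(2+\beta)\in(0,1)$. Uniformly for bounded $z$, the Hermite asymptotics [18, Section 8.22] read
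$$e^{-z^2/4}\mathrm{He}_\ell(z)=\Big(\frac2{\pi\ell}\Big)^{1/4}\sqrt{\ell!}\,\Big(\cos\big(z\sqrt\ell-\ell\pi/2\big)+o(1)\Big).$$
As $t$ runs through $[\ell^\alpha,2\ell^\alpha]$, the phase $y\sqrt{\ell/(1+t)}$ covers an interval whose length tends to infinity. So for large $\ell$, the interval $[\ell^\alpha,2\ell^\alpha]$ contains two zeros of $\Psi_\ell$ with a point $t'$ between them at which the cosine is $\pm1$.

Choose $t_\ell$ to maximize $t^{-\lambda R^2}|\Psi_\ell(t)|$ between these zeros. Using $(t/(1+t))^{\ell/2}\ge e^{-\ell/(2t)}$, we get
$$|\Psi_\ell(t_\ell)|\ge2^{-\lambda R^2}|\Psi_\ell(t')|\ge\sqrt{\ell!}\,e^{-C\ell^{1-\alpha}},\qquad c\ell^\alpha\le v\le C\ell^\alpha. \tag{3.17}$$

*Step 4: summation.* Let $\ell$ be large enough that $v\ge2$, and put $z=|w|/\sqrt{v'}$. Then
$$|h_\ell(w)|\le\frac{\sup_{\mathbb S}|F_\ell|}{|\Psi_\ell(t_\ell)|}\Big(\frac v{v'}\Big)^{\ell/2}z^\ell e^{-z^2/2}.$$
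Here $(v/v')^{\ell/2}\le e^{C\ell/v}$. The inequality $t^\ell\le\ell!\,e^t$, at $t=(1-1/v)z^2$, gives
$$z^\ell e^{-z^2/2}\le\sqrt{\ell!}\,e^{\ell/v}\,e^{-|w|^2/(2v^2)}.$$
Maximizing over $|w|$ and using the definition of $\alpha$, we also have
$$|w|^\beta-\frac{|w|^2}{2v^2}\le Cv^{2\beta/(2-\beta)}\le C\ell^{1-\alpha}.$$
Together with (3.16) and (3.17), these bounds yield
$$|h_\ell|\le C\exp\big(C\ell^{1-\alpha}-c\ell^\nu\big)\,p_1.$$
This is summable, since $1-\alpha=2\beta/(2+\beta)<\nu$. Each of the finitely many remaining $h_\ell$ is a polynomial times a Gaussian, hence $O(p_1)$. So $h=\sum h_\ell$ is even, continuous and $O(p_1)$. Dominated convergence gives (3.15). ∎

For a nonempty compact $\mathcal D\subset\Omega$, put
$$\beta_*=2\ \text{ if }\mathcal D\text{ is a single point},\qquad\beta_*=1\ \text{ otherwise}.$$

**Proposition 3.9.** *Let $0<\beta<\beta_*$, let $m$ be sufficiently large, and let $\eta\in(0,\eta_0]$. There is an even continuous $p$, with $cp_1\le p\le Cp_1$ and $|p-p_0|\le\eta p_1$, that satisfies (3.11) for every $(y,\lambda)\in\mathcal D$.*

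*Proof.* We may decrease $\eta$. Put $\bar p=p_0+\frac\eta2p_1$, so that $Z_{\bar p}$ is radial. We take $p=\bar p-\varepsilon h$, where $h$ is specified below and $\varepsilon>0$ is so small that $\varepsilon|h|\le\frac\eta4p_1$. The bounds on $p$ then hold. Since the radial derivative of $L$ vanishes at $R(\omega)$,
$$\nabla\Lambda(\omega)=\frac{\varepsilon\,\nabla_\omega Z_h(r\omega)}{Z_p(r\omega)}\bigg|_{r=R(\omega)}. \tag{3.18}$$

If $\beta<1$, take $h$ from Lemma 3.7, with $r_0$ from Proposition 3.6 and $y_0=\max_{\mathcal D}|y|$. For $\omega\in\mathcal E$, the function $r\mapsto L(r\omega)$ does not depend on $\omega$. Hence $R$ is constant on $\mathcal E$. By (3.18), condition (3.11) holds with $\psi(\omega)=\varepsilon\Psi(R(\omega),y)/Z_p(R(\omega)\omega)$.

If $\mathcal D$ is a point, let $R_*$ be the critical radius for $\bar p$. For small $\eta$ we have $R_*^2<y^2-1$. Take $h$ from Lemma 3.8 with $R=R_*$. Both $Z_{\bar p}$ and $Z_h$ satisfy $\partial_rZ=2\lambda R_*Z$ at $r=R_*$. So $Z_p$ does too, and $R(\omega)\equiv R_*$. By (3.18), condition (3.11) holds with $\psi(\omega)=\varepsilon/Z_p(R_*\omega)$. ∎

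### 3.5 Realization and classification of limit sets

Besides (3.8), we use its variant with $N=1$ and
$$K(x,x')=\big(\phi(w)\cdot\phi(w')\big)\,e_1e_1^\top,\qquad\phi:\mathbb R^{d-1}\to\mathbb R^n. \tag{3.19}$$
The diffusion coefficient and the observation are unchanged, and $u_0\sim N(0,1/2)$ remains independent of $w_0$.

**Theorem 3.10.** *Let $n\ge3$, let $\mathcal C\subset\mathcal E$ be a continuum, let $\mathcal D\subset\Omega$ be nonempty and compact, and let $\delta>0$. Consider any one of the following settings.*

*(a) An exponent $\kappa>4/\beta_*$ is given. The model is (3.19) with $d=2$, $w_0\sim N(0,1)$, and a continuous $\phi$ satisfying $|\phi(w)|^2\le C(1+|w|^\kappa)$.*

*(b) An exponent $\kappa>4/\beta_*$ is given. The model is (3.19) with $d=n+1$, $\phi(w)=(1+|w|^2)^{(\kappa-2)/4}\,w$, and a sub-Gaussian initial state.*

*(c) Numbers $N\ge1$, $0<\beta<\beta_*$ and $\eta>0$ are given. The model is the linear model (3.8), with a probability density $p$ satisfying $|p(w)-p_0(w)|\le\eta e^{-|w|^\beta}$.*

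*Then there is a model of that form which satisfies Assumption 3.1, has $\mathcal H=\mathbb R^n$ isometrically, and has the following properties for every $(y,\lambda)\in\mathcal D$.*

*(i) The set of global minimizers of $L$ is $R_*\mathcal E$, for some $R_*=R_*(y,\lambda)>0$.*

*(ii) For Lebesgue-almost every $b_0$, the set $\operatorname{Lim}(b_0)$ equals $R_*\mathcal C$ or $-R_*\mathcal C$.*

*(iii) For almost every $b_0$, $\operatorname{dist}(b_k,R_*\mathcal E)\ge(\log k)^{-\delta}$ for all large $k$.*

*Proof.* In (a) and (b), choose $\beta\in[4/\kappa,\beta_*)$ and $N=1$. In all cases, take $m>1/(2\delta)$ large and take $p$ from Proposition 3.9, with a small $\eta$. Proposition 3.6 gives (i)–(iii) for the linear model. Normalizing $p$ does not change $M$, and changes $p$ by at most $C\eta p_1$. This proves (c).

In the model (3.19), suppose $\phi(w_0)$ has density $p$. The coordinates of $\phi$ are then linearly independent. So $\mathcal H$ consists of the drifts $(\theta\cdot\phi(w))e_1$, with norm $|\theta|$. The likelihood and the operator $A$ are given by (3.9) and (3.10) with $N=1$. By (3.3), the EM map is that of the linear model.

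For (a), Lemma A.1 provides such a $\phi$, with $|\phi(w)|^2\le C(1+|w|^{4/\beta})$.

For (b), the given $\phi$ is a diffeomorphism of $\mathbb R^n$. Let $w_0=\phi^{-1}(z)$, where $z$ has density $p$. Then $|w_0|^2\le|z|^{4/\kappa}\le1+|z|^\beta$, so $w_0$ is sub-Gaussian.

In all three cases $f_0$ is positive and has moments of all orders. Assumption 3.1(a) holds because the transition density determines the drift. The other parts are immediate. Equation (1.1) also has a unique strong solution, since $w$ is a scaled Brownian motion and $u$ is obtained from it by integration. ∎

**Corollary 3.11.** *A metric space is bi-Lipschitz equivalent to the limit set of an exact EM sequence, in some model satisfying Assumption 3.1, if and only if it is bi-Lipschitz equivalent to a continuum in a Euclidean space. For each $\kappa>2$, the same holds within the class of models with kernel growth exponent $\kappa$, $d=2$, constant $\sigma$, Gaussian initial state and linear Gaussian observations.*

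*Proof.* Necessity follows from (3.1) and Theorem 3.3. For sufficiency, inverse stereographic projection is a bi-Lipschitz map from any continuum in $\mathbb R^{n-2}$ onto a continuum in $\mathcal E$. Apply Theorem 3.10(a) with $\mathcal D=\{(2,1/4)\}$. ∎

**Corollary 3.12.** *Let $\kappa>4$, $\lambda>0$, $\varepsilon>0$ and $\theta^*\in\mathbb R^n$. There is a model as in Theorem 3.10(a) with the following property. Generate the observation from the drift $\theta^*$, and draw $b_0$ independently from any density on $\mathcal H$. Then the exact EM sequence fails to converge with probability at least*
$$\mathbb P\Big(\xi^2>\frac{1+2\lambda}{1+|\theta^*|^2}\Big)-\varepsilon,\qquad\xi\sim N(0,1).$$
*This bound tends to $1-\varepsilon$ as $|\theta^*|\to\infty$.*

*Proof.* In the reference model, $Y\sim N(0,1+|\theta^*|^2)$. Choose a compact $J\subset\{y^2>1+2\lambda\}$ that carries all but $\varepsilon/2$ of the probability of this set. Apply Theorem 3.10(a) with $\mathcal D=J\times\{\lambda\}$ and with $\mathcal C$ not a single point. In its proof, take $\eta$ so small that $p$ is within $\varepsilon/2$ of $p_0$ in total variation. The corresponding laws of $Y$ are then also within $\varepsilon/2$. Fubini's theorem gives the result. ∎

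**Remark 3.13.** When $\mathcal D$ is a point, Proposition 3.4 shows that the conditions $\kappa>2$ in (a) and (b), and $\beta<2$ in (c), cannot be weakened. Exact EM is a special case of the approximate EM of [7], so no requirement on the accuracy of the E-step can exclude these examples. The choice $\kappa=6$ in (b) gives a polynomial kernel with cubic drifts.

The examples do not concern the bounded Gaussian kernel used in the experiments of [7]. Two questions are left open: whether such examples exist for $d=1$, and whether, for $2<\kappa\le4$ and a Gaussian initial state, non-convergence can occur for a set of data of positive measure.

## A. Appendix

### A.1 Auxiliary Results

**Lemma A.1.** *Let $n\ge2$ and $0<\beta<2$. Let $p$ be a continuous probability density on $\mathbb R^n$ with $ce^{-|z|^\beta}\le p(z)\le Ce^{-|z|^\beta}$. There is a continuous $\phi:\mathbb R\to\mathbb R^n$ that maps $N(0,1)$ to $p$ and satisfies $|\phi(w)|\le C(1+|w|^{2/\beta})$.*

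*Proof.* We take $\phi=T\circ\Pi$, where $\Pi$ maps $N(0,1)$ to $N(0,I_n)$ and $T$ maps $N(0,I_n)$ to $p$.

*The map $\Pi$.* Peano's curve is a continuous map $[0,1]\to[0,1]^n$ that preserves Lebesgue measure and joins $0$ to $(1,\dots,1)$ [11]. Compose its last $n-1$ coordinates with the tent map. This gives a continuous measure-preserving curve $P$ with $P(0)=0$ and $P(1)=e_1$.

Let $U:[0,1]^{n-1}\to\mathbb S$ be continuous and map Lebesgue measure to the uniform law. Such a map is given by the quantile functions of the independent spherical angles. Let $r(t)$, for $0<t\le1$, be the upper $t$-quantile of the norm of an $N(0,I_n)$ vector.

For $w\in\mathbb R$, put $t=\mathbb P(|\xi|>|w|)$, where $\xi\sim N(0,1)$. Write $t=2^{-j}(1+v)$ with $j\ge1$ and $v\in[0,1]$, and set
$$\Pi(w)=r\big(2^{-j}(1+P_1(v))\big)\,U\big(P_2(v),\dots,P_n(v)\big).$$
The endpoint values of $P$ make $\Pi$ well defined and continuous. If $w$ is standard Gaussian, then $t$ is uniform, so the arguments of $r$ and $U$ are independent and uniform. Hence $\Pi(w)\sim N(0,I_n)$. The argument of $r$ is at least $t/2\ge ce^{-w^2}$, which gives $|\Pi(w)|\le C(1+|w|)$.

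*The map $T$.* We use the Knothe–Rosenblatt map. Let $z$ have density $p$, and let $\Phi$ be the standard Gaussian distribution function. Define $T_i(x)$ recursively as the $\Phi(x_i)$-quantile of the law of $z_i$ given $z_{<i}=T_{<i}(x)$. The conditional densities are positive and continuous, so $T$ is continuous. By construction it maps $N(0,I_n)$ to $p$.

The inequalities
$$\tfrac12\big(|z_i|^\beta+|z_{>i}|^\beta\big)\le|z|^\beta\le|z_{<i}|^\beta+|z_{\ge i}|^\beta$$
give
$$\mathbb P\big(|z_i|\ge t\mid z_{<i}\big)\le C\exp\big(|z_{<i}|^\beta-t^\beta/4\big).$$
At $t=|T_i(x)|$ and $z_{<i}=T_{<i}(x)$, the left side is at least $1-\Phi(|x_i|)\ge ce^{-x_i^2}$. Thus $|T_i|^\beta\le C(1+x_i^2+|T_{<i}|^\beta)$. Induction on $i$ gives $|T(x)|^\beta\le C(1+|x|^2)$. ∎
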